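# Limits of analytic solutions for locally D-optimal designs for gamma models without intercept

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analytic solution of a local design problem lists the optimal supports together with their optimality subregions in the parameter space. We bound the length of such a list for the first order gamma model without intercept on $[a,b]^\nu$. For fixed $0<a<b$ and $\nu\to\infty$, local D-optimality requires at least $2^{(1-o(1))\nu^2}$ subregions, and $2^{(1+o(1))\nu^2\log_2\nu}$ suffice. For fixed $R\ge2$ and large $\nu$, the parameter box $[1/R,R]^\nu$ alone requires $e^{c\nu^2}$ subregions, whereas one suffices if an intercept with true value zero is also estimated. The reason is that, at most points of the box, every optimal support point solves a number partitioning problem up to an exponentially small error. At most points of the box every optimal design also has more than $\nu^{5/4}/\log\nu$ support points. Finally, for $\nu\ge4$ and $(b/a)^2\le(\nu-1)(\nu-2)/2$, the smallest support size is found exactly at almost all parameter points near equal effects. It is at least $\nu(\nu-1)/2$.

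## 1. Introduction

Gamma models describe positive responses with a constant coefficient of variation. Under any power link, including the reciprocal one, the intensity is proportional to the inverse square of the linear predictor. Optimal designs therefore depend on the parameter.

Burridge and Sebastiani (1994) determined when changing one factor at a time is locally D-optimal. Gaffke et al. (2019) reduced the problem on a cube to its vertices. Idais and Schwabe (2019) treated the model without intercept on $[a,b]^\nu$. They found that one support serves all parameter points for two factors. For three factors on $[1,2]^3$ with $\beta_2=\beta_3$ they obtained five supports, one of them numerically, each with its *optimality subregion*. For general $\nu$ they described the subregion of one saturated design. At equal effects that design is optimal exactly when $(b/a)^2\ge(\nu-1)(\nu-2)/2$.

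Later work covers other criteria (Idais, 2019a) and equivariance (Idais and Schwabe, 2020). Idais (2019b) transferred optimal designs between models with and without intercept under the assumption that the support lies in a hyperplane. Optimality regions in other models were studied by Kahle et al. (2016) and Graßhoff et al. (2019), and the supports representing a given optimal information matrix by Harman et al. (2023). We know of no earlier result on the growth of the number of subregions for gamma models.

The present paper shows how far solutions by subregions can be extended. On every fixed cube the logarithm of the number of subregions is of order $\nu^2$, up to a factor $\log\nu$. This holds although the weights may depend arbitrarily on the parameter within a subregion. We also show that for large $\nu$ no saturated design is optimal at most points of a box of positive, comparable effects. At the threshold of Idais and Schwabe, the generic support size near equal effects jumps from $\nu$ to the largest value that can ever be needed.

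Several tools are borrowed. Our bound on the information matrix comes from the Kantorovich inequality. The connection between semidefinite relaxations on the cube and partition problems underlies the gap inequalities of Laurent and Poljak (1996). The second moment and Fourier arguments are adapted from random number partitioning (Karmarkar et al., 1986; Borgs et al., 2001), and we use the fourth moment method (Berger, 1997). Dimension arguments for support sizes appear in Karloff and Mansour (1997).

Section 2 fixes the model and notation. Section 3 locates the optimal support points. Section 4 counts the subregions, and Section 5 treats support sizes. Section 6 concludes.

## 2. Model, information and designs

Let $\mathcal X=[a,b]^\nu$ with $0<a<b$ and $\nu\ge2$, and let $\mathbf f:\mathcal X\to\mathbb R^p$ be the regression function. The parameter space consists of all $\beta$ with $\mathbf f(x)^{\sf T}\beta>0$ on $\mathcal X$. Up to a constant factor, an approximate design $\xi$ with weights $\omega_x$ has the information matrix
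$$M(\xi,\beta)=\sum_x\omega_x\,(\mathbf f(x)^{\sf T}\beta)^{-2}\,\mathbf f(x)\mathbf f(x)^{\sf T}.$$
A design is locally D-optimal, or briefly *optimal*, at $\beta$ if it maximizes the determinant. All optimal designs share one matrix $M^*(\beta)$, which is continuous in $\beta$. They do not change when $\beta$ is multiplied by a positive number.

**Theorem 2.1** (Kiefer and Wolfowitz, 1960). *A design with nonsingular information matrix $M$ is optimal at $\beta$ if and only if $\mathbf f(x)^{\sf T}M^{-1}\mathbf f(x)\le p\,(\mathbf f(x)^{\sf T}\beta)^2$ on $\mathcal X$. In that case equality holds on its support.*

Except in Theorem 4.3 we take $\mathbf f(x)=x$, so $p=\nu$. With $N^*=(\nu M^*(\beta))^{-1}$, the function
$$q^*(x)=(\beta^{\sf T}x)^2-x^{\sf T}N^*x \tag{2.1}$$
is nonnegative on $\mathcal X$ and vanishes on every optimal support.

The *optimality subregion* of a set $S\subset\mathcal X$ consists of all $\beta$ at which some optimal design has support exactly $S$.

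**Lemma 2.1.** *Optimal designs are supported on vertices. Through $\omega_x=p_x(\beta^{\sf T}x)^2$ they correspond to the representations $M^*(\beta)=\sum p_xxx^{\sf T}$ over the vertices with $p_x\ge0$. One of them has at most $\nu(\nu+1)/2-1$ support points.*

*Proof.* The function $\beta^{\sf T}x-(x^{\sf T}N^*x)^{1/2}$ is nonnegative on $\mathcal X$. It is strictly concave on each line through $\mathcal X$ in a coordinate direction, since such a line misses the origin. Hence its zeros in $\mathcal X$ are vertices. The weights $\omega_x$ sum to one because $\beta^{\sf T}M^*\beta=1$. The quadratic form $q^*$ is not zero, since $N^*$ has rank $\nu$. So the matrices $xx^{\sf T}$ with $q^*(x)=0$ lie in a hyperplane of the symmetric matrices, and Carathéodory's theorem for cones gives the bound. ∎

**Lemma 2.2.** *Let $Q$ be symmetric with one positive and $p-1$ negative eigenvalues. Let $v^{\sf T}Qv=p$ and $\gamma=Qv$. Then*
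$$M^\circ=\frac{vv^{\sf T}-Q^{-1}}{p(p-1)}$$
*is positive definite, $\gamma^{\sf T}M^\circ\gamma=1$, and $N^\circ:=(pM^\circ)^{-1}=\gamma\gamma^{\sf T}-(p-1)Q$.*

*Proof.* Both identities follow by multiplication. The form $Q$ is negative definite on $\gamma^\perp$, which is the $Q$-orthogonal complement of $v$. So $N^\circ$ is positive definite there. Since $N^\circ v=\gamma$ and $v^{\sf T}\gamma>0$, it is positive definite everywhere. ∎

For $R\ge2$, an *$R$-box* is a product $B$ of $\nu$ closed subintervals of $[1/R,R]$, each of length at least $1/R$. Throughout, $a,b,R$ are fixed. The positive constants $c,C$ depend only on them and may change from line to line. Except in Theorem 5.2, $\nu$ is large from now on. A statement holds for *most* $\beta\in B$ if it fails on a share $o(1)$ of the volume, uniformly over $R$-boxes. We put
$$\Delta=\sqrt\nu\,(\log\nu)^{3/2},\qquad \eta=\nu^{-\log\nu}.$$

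Besides Hoeffding's inequality we use two facts on independent, standardized, two-valued variables $\zeta_1,\dots,\zeta_\nu$ whose atoms have probability at least $c$. For polynomials $f$ of degree at most two, orthogonal projections $P$ and real $\theta$,
$$\mathrm E f^8\le C(\mathrm Ef^2)^4,\qquad \mathrm E\exp\{\theta(|P\zeta|^2-\operatorname{rank}P)\}\le e^{C\theta^2\nu}. \tag{2.2}$$
The first is hypercontractivity (O'Donnell, 2014, Chapter 10). The second follows from the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Since $|P\zeta|^2\le C\nu$, that inequality bounds the probability of a deviation $z$ from the mean by $2e^{-cz^2/\nu}$.

## 3. First order gamma model

Rescaling $\mathcal X$ does not change the information matrices. We may therefore write
$$x=\rho^{-1}\mathbf 1-s,\quad s\in[-1,1]^\nu,\qquad \rho=\frac{b-a}{b+a},\qquad \kappa=\frac1{1-\rho^2},$$
and identify vertices with sign vectors $s$.

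Let $g(z)=(1+\sqrt{1+4z^2})/2$. For $z>0$ we have $0<g'<1$ and $1<g(z)<1+z$. Hence for $\beta$ in an $R$-box there is a unique $t=t(\beta)>0$ with
$$\sum_j\bigl(t\beta_j-\rho\,g(t\beta_j)\bigr)=0,\qquad\text{and}\qquad \rho\nu\le t\sum_j\beta_j\le\frac{\rho\nu}{1-\rho}. \tag{3.1}$$
Define
$$\gamma=t\beta,\qquad\lambda_j=g(\gamma_j),\qquad y_j=\gamma_j/\lambda_j,\qquad\Lambda=\sum_j\lambda_j.$$
Then $c\le t\le C$, $1+c\le\lambda_j\le C$, $\lambda_j(1-y_j^2)=1$ and $\lambda^{\sf T}y=\rho\Lambda$. Equation (3.1) can also be written as
$$\sum_jF(\lambda_j)=0,\qquad\text{where } F(z)=\sqrt{z^2-z}-\rho z\ \text{ and }\ F'\ge1-\rho. \tag{3.2}$$

Let $\mathrm P_\beta$ be the law of independent signs with means $y_j$. Denote its expectation by $\mathrm E_\beta$ and its $L^2$-norm by $\|\cdot\|$. Its entropy $H=H(\beta)$ satisfies $c\nu\le H\le\nu\log2$. Put
$$\zeta_j=\sqrt{\lambda_j}\,(s_j-y_j),\qquad \zeta_I=\prod_{j\in I}\zeta_j.$$
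The $\zeta_I$ are orthonormal, and $\zeta_j^2=1+k_j\zeta_j$ with $|k_j|\le C$. The function $J(s)=-\log\mathrm P_\beta(s)-H$ is a linear form in $\zeta$ with bounded coefficients.

Next let
$$u_j=\sqrt{\lambda_j/\Lambda},\qquad w_j=\sqrt\kappa\,u_j(y_j-\rho),\qquad \Sigma=uu^{\sf T}+ww^{\sf T}.$$
Then $|u|=1$, $u^{\sf T}w=0$ and $\vartheta:=1-|w|^2=\kappa\nu/\Lambda\ge c$. We write $W=w^{\sf T}\zeta$ and
$$U=u^{\sf T}\zeta=\Lambda^{-1/2}\lambda^{\sf T}(s-\rho\mathbf 1).$$
A vertex has $U=0$ exactly when it solves the partition problem $\sum_{j:\,x_j=b}\lambda_j=a\Lambda/(a+b)$.

Put $Q=\kappa\lambda\lambda^{\sf T}/\Lambda-\operatorname{diag}(\lambda)$ and $v=\rho^{-1}\mathbf 1-y$. Expanding the squares gives the Kantorovich inequality with its remainder,
$$x^{\sf T}Qx=\kappa U^2+\sum_j\lambda_j(1-s_j^2)\ge0. \tag{3.3}$$
Moreover $Qv=\gamma$, $v^{\sf T}Qv=\nu$, and $Q$ is negative definite on $\lambda^\perp$. Thus Lemma 2.2 applies, with
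$$\nu(\nu-1)M^\circ=vv^{\sf T}+\operatorname{diag}(\lambda)^{-1}-\frac{\mathbf 1\mathbf 1^{\sf T}}{\rho^2\Lambda}.$$

This is the moment matrix of a signed measure. Let $\mathrm E_0$ be the expectation under the law on the two sign vectors $\pm\mathbf 1$ with mean $\rho\mathbf 1$, and let $\mathcal L=\mathrm E_\beta-(\kappa/\Lambda)\mathrm E_0$. Then
$$\mathcal L(xx^{\sf T})=\nu(\nu-1)M^\circ,\quad \mathcal L(1)=1-\frac\kappa\Lambda,\quad \mathcal L(\zeta)=\sqrt{\frac\kappa\Lambda}\,w,\quad \mathcal L(\zeta\zeta^{\sf T})=\mathrm{Id}-\Sigma. \tag{3.4}$$
In particular $\mathcal L(UL)=0$ for every affine function $L$.

We compare $\mathcal L$ with probability measures $\mu$ on the vertices. Let $\Gamma$ be a centred normal vector with covariance $\Sigma$, let $\mathrm i$ be the imaginary unit, and define
$$m_I=\mathrm E\prod_{j\in I}(\mathrm i\Gamma_j),\qquad \operatorname{disc}_\beta(\mu)=\max_{|I|\le8}\nu^{|I|/2}\,|\mathrm E_\mu\zeta_I-m_I|.$$

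**Lemma 3.1.** *There is a constant $\delta_0>0$ with the following property. Let $\operatorname{disc}_\beta(\mu)\le\delta_0$. Let $f=\alpha+f_0$, where $\alpha$ is constant and $f_0$ has degree at most two and is orthogonal to $1,U,U\zeta_1,\dots,U\zeta_\nu$ under $\mathrm P_\beta$. If $f\ge0$ on the support of $\mu$, then $\mathcal L(f)\ge c\|f\|$.*

*Proof.* Assume $\|f\|=1$. Write $f=\alpha+d^{\sf T}\zeta+\zeta^{\sf T}A\zeta$, with $A$ symmetric and zero on the diagonal. Then $\alpha^2+|d|^2+2|A|_F^2=1$, where $|\cdot|_F$ is the Frobenius norm. Orthogonality gives $d^{\sf T}u=0$ and $2(Au)_j=-u_jk_jd_j$. Hence $|Au|=o(1)$.

Let $h$ be a multilinear polynomial in $\zeta$ of degree at most eight. The Cauchy–Schwarz inequality and $|m_I|\le C\nu^{-|I|/2}$ give
$$|\mathrm E_\mu h-\mathrm Eh(\mathrm i\Gamma)|\le3\delta_0\|h\|,\qquad|\mathrm E_\mu h|\le C\|h\|. \tag{3.5}$$
By (2.2) it follows that $\mathrm E_\mu f^4\le C$. By (3.4), $|\mathrm E_\mu f-\mathcal L(f)|\le3\delta_0+o(1)$.

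The multilinear polynomial which agrees with $f^2$ on the vertices is
$$h(z)=f(z)^2+\sum_jD_j\,(d+2Az)_j^2+2\sum_{j,l}D_jD_lA_{jl}^2,\qquad D_j=1+k_jz_j-z_j^2.$$
Indeed, for small real $z$ both sides equal the expectation of $f^2$ under the product law with $\mathrm E\zeta=z$. At $z=\mathrm i\Gamma$, replacing each $D_j$ by $1$ changes the expectation by $O(\nu^{-1/2})$. The normal moment formulas then give
$$\mathrm Eh(\mathrm i\Gamma)=(\alpha-\operatorname{tr}A\Sigma)^2+d^{\sf T}(\mathrm{Id}-\Sigma)d+2\operatorname{tr}\bigl[(A(\mathrm{Id}-\Sigma))^2\bigr]+o(1).$$
Since $\mathrm{Id}-\Sigma\ge\vartheta(\mathrm{Id}-uu^{\sf T})$, the second and third terms sum to at least $c(|d|^2+|A|_F^2)-o(1)$. Also $|\operatorname{tr}A\Sigma|\le2|A|_F$. So the whole expression is at least $c$.

For small $\delta_0$, (3.5) now yields $\mathrm E_\mu f^2\ge c$. As $f\ge0$ on the support, Hölder's inequality gives
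$$\mathrm E_\mu f\ge(\mathrm E_\mu f^2)^{3/2}(\mathrm E_\mu f^4)^{-1/2}\ge c.$$
This constant does not depend on $\delta_0$. Decreasing $\delta_0$ once more gives $\mathcal L(f)\ge c$. ∎

We now construct such a measure very close to the hyperplane $U=0$. Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density and $\psi=2\pi\varphi_{\sqrt\vartheta}$.

**Lemma 3.2.** *For most $\beta$ in an $R$-box, uniformly in $\eta^5\le\sigma\le\eta$ and $|I|\le8$,*
$$\mathrm E_\beta[\zeta_I\,\varphi_\sigma(U)\,\psi(W)]=m_I+o(\nu^{-|I|/2}).$$

*Proof.* Choose a constant $\omega_0>0$ such that always $\omega_0\lambda_j\le1$. We first show that for most $\beta$,
$$\sum_j\sin^2(\omega\lambda_j)\ge c\nu\qquad\text{for all }\omega_0\le\omega\le\eta^{-6}. \tag{3.6}$$
Let $\beta$ be uniform on the box and fix $t\in[c,C]$. The variables $g(t\beta_j)$ are independent and have bounded densities on a bounded interval. So $\mathrm E\sin^2(\omega g(t\beta_j))\ge c$ for all $\omega\ge\omega_0$. By Hoeffding's inequality, for fixed $(t,\omega)$ the sum over $j$ is at least $c\nu$ except with probability $e^{-c\nu}$. A union bound over a grid of mesh $\eta^7$ in $(t,\omega)$, which has $e^{O(\log^2\nu)}$ points, proves (3.6).

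By Fourier inversion the expectation in the lemma equals
$$\frac1{2\pi}\iint e^{-(\sigma^2\tau^2+\vartheta\tau'^2)/2}\prod_{j\in I}\mathrm E_\beta[\zeta_je^{\mathrm i\theta_j\zeta_j}]\prod_{j\notin I}\mathrm E_\beta e^{\mathrm i\theta_j\zeta_j}\,d\tau\,d\tau',\qquad\theta_j=\tau u_j+\tau'w_j.$$
A factor of the first product has modulus at most $\min(1,|\theta_j|)$. A factor of the second has squared modulus $1-(1-y_j^2)\sin^2(\sqrt{\lambda_j}\theta_j)$. So the second product has modulus at most $C\exp\{-c\sum_j\sin^2(\sqrt{\lambda_j}\theta_j)\}$.

The region where $|\tau'|>\nu^{1/4}$ or $|\tau|>\eta^{-6}$ contributes $o(\nu^{-4})$, because of the normal factor. Outside this region $\sqrt{\lambda_j}\theta_j=\lambda_j\tau/\sqrt\Lambda+O(\nu^{-1/4})$. By (3.6), the part with $|\tau|\ge\omega_0\sqrt\Lambda$ contributes at most $C\eta^{-6}e^{-c\nu}$.

In the remaining part $|\sqrt{\lambda_j}\theta_j|\le\pi/2$ and $\sum\theta_j^2\ge\tau^2$. There the integrand is bounded by $C\nu^{-|I|/2}(|\tau|+|\tau'|)^{|I|}e^{-c(\tau^2+\tau'^2)}$. Uniformly on bounded sets it equals
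$$e^{-(\tau^2+\tau'^2)/2}\prod_{j\in I}(\mathrm i\theta_j)+o(\nu^{-|I|/2}).$$
Integration gives the assertion. ∎

To reach an exponentially small scale we perturb $\beta$. Let $\beta$ be uniform on an $R$-box $B$, and let $G$ be an independent standard normal vector. If $\max|G_j|\le\nu$, put
$$\tilde\lambda=k(\lambda+\eta G),\qquad \tilde\beta_j=(\tilde\lambda_j^2-\tilde\lambda_j)^{1/2}/t(\beta),$$
where the scalar $k$ near $1$ is determined by $\sum F(\tilde\lambda_j)=0$. On the complementary event, which has probability $o(1)$ and is disregarded below, put $\tilde\beta=\beta$.

By (3.2), $\tilde\lambda$ is the vector $\lambda$ belonging to $\tilde\beta$. A tilde marks all quantities belonging to $\tilde\beta$. In particular
$$\tilde U=k'Z,\qquad Z(s)=(\lambda+\eta G)^{\sf T}(s-\rho\mathbf 1),\qquad c\le k'\sqrt\nu\le C. \tag{3.7}$$

**Lemma 3.3.** *We have $|\tilde\beta-\beta|\le\nu^C\eta$, and the laws of $\beta$ and $\tilde\beta$ have total variation distance $o(1)$.*

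*Proof.* The equations defining $t$ and $k$ have derivatives at least $c\nu$ in these variables. By implicit differentiation, $\tilde\beta$ is a smooth function of $(\beta,\eta G)$ whose derivatives of order at most two are bounded by $\nu^C$. It equals $\beta$ at $G=0$. So for fixed $G$ the map $\beta\mapsto\tilde\beta$ is within $\nu^C\eta$ of the identity, together with its derivative. It is therefore injective on the convex set $B$, has Jacobian determinant $1+o(1)$, and maps all but a share $o(1)$ of $B$ into $B$. ∎

**Lemma 3.4.** *For most $\beta$ in an $R$-box there is a probability measure $\mu$ on the vertices with $\operatorname{disc}_\beta(\mu)\le\delta_0$ and with $|U|\le e^{-H+2\Delta}$ on its support.*

*Proof.* Fix $\beta$. Put $\varepsilon=e^{-H+2\Delta}$ and $\sigma=\eta^4$, and let $\chi$ be the uniform density on $[-\varepsilon,\varepsilon]$. Let $T$ be the set of $s\ne\pm\mathbf 1$ with $\mathrm P_\beta(s)\le e^{-H+\Delta}$. Hoeffding's inequality for $J$ gives $\mathrm P_\beta(T^c)\le e^{-c\log^3\nu}$. Consider
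$$Y_I=\sum_{s\in T}\mathrm P_\beta(s)\,\zeta_I\,\psi(W)\,(\chi-\varphi_\sigma)(Z(s)),\qquad |I|\le8.$$
We bound the second moment of $Y_I$ over $G$. Note that $|\zeta_I\psi(W)|\le C$.

Each $Z(s)$ has density at most $C/\eta$. So the diagonal terms contribute at most $Ce^{-H+\Delta}/(\varepsilon\eta)=Ce^{-\Delta}/\eta$.

For distinct $s,s'\in T$ the vectors $s-\rho\mathbf 1$ and $s'-\rho\mathbf 1$ are not proportional. Their entries take only two values, so some $2\times2$ minor has modulus at least $c$. The covariance matrix of $(Z(s),Z(s'))$ thus has determinant at least $c\eta^4$ and trace at most $C\nu\eta^2$. Hence the joint density is Lipschitz with constant $C\sqrt\nu\,\eta^{-3}$. The kernel $\chi-\varphi_\sigma$ has integral zero, so we may subtract the value of this density at the origin. The off-diagonal terms then contribute at most $C\sqrt\nu\,\eta^{-3}\sigma$.

Thus $\mathrm EY_I^2\le C\sqrt\nu\,\eta$. With probability $1-o(1)$ we have $|Y_I|\le\eta^{1/4}$ for all $|I|\le8$.

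Now let $\beta$ be uniform. By Lemma 3.3, the conclusion of Lemma 3.2 holds at $\tilde\beta$ with probability $1-o(1)$. We have $\varphi_\sigma(Z)=k'\varphi_{k'\sigma}(\tilde U)$ and
$$\bigl|\mathrm P_\beta(s)\zeta_I\psi(W)-\mathrm P_{\tilde\beta}(s)\tilde\zeta_I\tilde\psi(\tilde W)\bigr|\le\nu^C\eta\;\mathrm P_{\tilde\beta}(s)\tilde\psi(\tilde W).$$
Omitting $T^c$ from the sum with kernel $\varphi_\sigma$ costs at most $C\sigma^{-1}e^{-c\log^3\nu}$. Consequently, with probability $1-o(1)$,
$$\sum_{s\in T}\mathrm P_\beta(s)\,\zeta_I\,\psi(W)\,\chi(Z(s))=k'\bigl(\tilde m_I+o(\nu^{-|I|/2})\bigr)\qquad(|I|\le8).$$
Let $\mu$ be proportional to $\mathrm P_\beta(s)\psi(W)\chi(Z(s))$ on $T$. Since $|\tilde\zeta_I-\zeta_I|\le\nu^C\eta$, we get $\operatorname{disc}_{\tilde\beta}(\mu)=o(1)$. On the support of $\mu$ we have $|\tilde U|\le k'\varepsilon\le e^{-\tilde H+2\Delta}$. So $\tilde\beta$ has the required property with probability $1-o(1)$, and Lemma 3.3 transfers this to $\beta$. ∎

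**Theorem 3.1.** *For most $\beta$ in an $R$-box the following hold.*

*(i) Every support point of every optimal design at $\beta$ satisfies $|U|\le e^{-H+3\Delta}$.*

*(ii) $|M^*(\gamma)-M^\circ|_F\le e^{-H+3\Delta}$.*

*Proof.* Take $\beta$ and $\mu$ as in Lemma 3.4, and put $\varepsilon=e^{-H+2\Delta}$. We work at the equivalent parameter point $\gamma$. Averaging $q^*\ge0$ uniformly over the vertices gives
$$\operatorname{tr}N^*\le C\nu^2. \tag{3.8}$$
Hence $M^*,N^*,M^\circ,N^\circ$ all have norm at most $\nu^C$.

Let $\theta_j$ be the eigenvalues of $(M^*)^{-1}M^\circ$ and put $\Theta=\sum\theta_j-\nu$. Lemma 2.2 and (3.3) give $\sum\theta_j^{-1}=\nu\operatorname{tr}(N^\circ M^*)\le\nu$. Therefore $\sum(\theta_j-1)^2/\theta_j\le\Theta$. It follows that $\Theta\ge0$ and
$$|M^*-M^\circ|_F+|N^*-N^\circ|_F\le\nu^C\sqrt\Theta. \tag{3.9}$$

On the vertices, orthogonal projection gives
$$x^{\sf T}(N^\circ-N^*)x=\alpha+UL+f_0,$$
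where $L=l_0+l^{\sf T}\zeta$ and $f_0$ is as in Lemma 3.1. By (3.9), $\|\alpha+UL\|\le\nu^C\sqrt\Theta$. The squared coefficients of degree two in $UL$ sum to
$$|l|^2+(u^{\sf T}l)^2-2\sum_ju_j^2l_j^2\ge|l|^2/2.$$
Its coefficients of degree one are $u_j(l_0+k_jl_j)$. These two facts bound $l$ and $l_0$, and so $\max|L|\le\nu^C\sqrt\Theta$.

By (2.1) and (3.3), on the vertices
$$q^*=(\nu-1)\kappa U^2+UL+\alpha+f_0. \tag{3.10}$$
By (3.4), $\mathcal L(\alpha+f_0)=\mathcal L(q^*)=-(\nu-1)\Theta$. Put $e_0=\nu\kappa\varepsilon^2+\varepsilon\max|L|$. Since $q^*\ge0$, the function $f=e_0+\alpha+f_0$ is nonnegative on the support of $\mu$. Lemma 3.1 gives
$$c\|f\|+(\nu-1)\Theta\le e_0\le\nu^C\bigl(\varepsilon^2+\varepsilon\sqrt\Theta\bigr).$$
Thus $\sqrt\Theta\le\nu^C\varepsilon$, and (3.9) proves (ii).

It also follows that $\max|L|\le\nu^C\varepsilon$ and $\max|\alpha+f_0|\le\nu^C\varepsilon^2$. At a support point $q^*=0$, so (3.10) gives $U^2\le\nu^C(\varepsilon|U|+\varepsilon^2)$. Hence $|U|\le\nu^C\varepsilon$, which proves (i). ∎

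We call $\beta$ *regular* if (i) and (ii) hold.

**Remark 1.** At regular points the optimal information matrix has an explicit and exponentially accurate approximation, which requires only the root of (3.1). The next section shows that the supports realizing this matrix are nevertheless extremely sensitive to $\beta$.

## 4. Number of optimality subregions

**Theorem 4.1.** *Let $B$ be an $R$-box and $H_B=\min_BH\ge c\nu$. If two regular points $\beta,\beta'\in B$ lie in the same optimality subregion, then*
$$|\beta_j/\beta_1-\beta_j'/\beta_1'|\le e^{-H_B+4\Delta}\qquad(1\le j\le\nu).$$
*At least $\exp(\nu H_B-o(\nu^2))$ subregions are needed to cover even half of the volume of $B$.*

*Proof.* Put $\varepsilon=e^{-H_B+3\Delta}$ and $d=\lambda'/\Lambda'-\lambda/\Lambda$. Since $\mathbf 1^{\sf T}d=0$, we have $d^{\sf T}x=U/\sqrt\Lambda-U'/\sqrt{\Lambda'}$. Hence $|d^{\sf T}x|\le2\varepsilon$ on the common support, and $d^{\sf T}M^*(\gamma)d\le C\varepsilon^2$. By (3.8), $|d|\le\nu^C\varepsilon$.

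Write $\lambda'=k\lambda+\Lambda'd$ with $k=\Lambda'/\Lambda$. By (3.2) and the mean value theorem,
$$0=\sum_jF'(z_j)\bigl((k-1)\lambda_j+\Lambda'd_j\bigr),\qquad c\le F'(z_j)\le C.$$
So $|k-1|\le\nu^C\varepsilon$. The same type of bound follows for $\lambda'-\lambda$, for $\gamma'-\gamma$, and finally for the differences of the ratios $\gamma_j/\gamma_1=\beta_j/\beta_1$.

The regular points of one subregion therefore occupy volume at most $R\,(2Re^{-H_B+4\Delta})^{\nu-1}$ in $B$. The volume of $B$ is at least $R^{-\nu}$, and most of its points are regular. This gives the count. ∎

**Theorem 4.2.** *Fix $0<a<b$. Let $K_\nu$ be the least number of optimality subregions which cover the parameter space of the model without intercept on $[a,b]^\nu$. As $\nu\to\infty$,*
$$(1-o(1))\,\nu^2\le\log_2K_\nu\le(1+o(1))\,\nu^2\log_2\nu.$$

*Proof.* Fix $0<\delta<1/2$. Take the $R$-box whose first $\lceil\delta\nu\rceil$ sides are $[R/2,R]$ and whose other sides are $[1/R,2/R]$. By (3.1), the latter coordinates satisfy
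$$0<y_j\le\gamma_j\le\frac{4\rho}{(1-\rho)\delta R^2}.$$
For a sufficiently large fixed $R$ and all large $\nu$, this gives $H_B\ge(1-2\delta)\nu\log2$. Theorem 4.1 yields $\liminf\nu^{-2}\log_2K_\nu\ge1-2\delta$. Letting $\delta\to0$ proves the lower bound.

For the upper bound, consider the cone generated by the matrices $xx^{\sf T}$ of the vertices. The matrix $M^*(\beta)$ lies in the relative interior of one face. By Lemma 2.1, the vertices whose matrices lie in that face form an optimal support. They are the zeros of a quadratic form which is nonnegative on the vertices.

Put $z_j=(x_j-a)/(b-a)$ and $n=\nu(\nu+1)/2$. Each such support is then the vertex set of a face of the $n$-dimensional polytope
$$\operatorname{Conv}\{(z_jz_l)_{j\le l}:z\in\{0,1\}^\nu\}\subset[0,1]^n.$$
We count faces by Bárány's volume argument (see Fleiner et al., 2000). Triangulate the polytope using its vertices. Each $n$-simplex has volume at least $1/n!$, so there are at most $n!$ of them. Every face of the polytope is the smallest face containing some face of one of these simplices. Thus $K_\nu\le2^{n+1}n!$. ∎

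The next theorem shows that the large number of subregions in an $R$-box is caused by omitting the intercept. The responses have the same distribution as before, and only one more parameter is estimated.

**Theorem 4.3.** *Consider $\mathbf f(x)=(1,x^{\sf T})^{\sf T}$ on $[a,b]^\nu$, and let $\nu\ge\nu_0(a,b,R)$. For every $\beta\in[1/R,R]^\nu$, some optimal design at $(0,\beta^{\sf T})^{\sf T}$ has all $2^\nu$ vertices as its support. Hence one subregion contains all these parameter points.*

*Proof.* Define $\gamma,\lambda,y,\Lambda,\zeta,\mathrm P_\beta$ as before, but choose $t$ so that $\sum\gamma_j=\rho\sqrt{\Lambda^2+\Lambda}$. Since $\nu\le\Lambda\le\nu+\sum\gamma_j$, a root exists and satisfies $c\le t\le C$. Put
$$v_0=\sqrt{1+1/\Lambda},\qquad u=0,\qquad w_j=\sqrt{2(v_0-1)\lambda_j}\;y_j.$$
Then $w_j=O(\nu^{-1/2})$ and $\vartheta=1-|w|^2\ge\nu/\Lambda\ge c$. On functions of degree at most two define
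$$\mathcal L(1)=1,\qquad\mathcal L(s_j)=v_0y_j,\qquad\mathcal L(s_js_l)=y_jy_l\quad(j\ne l).$$
We get $|\mathcal L(\zeta)|=o(1)$ and $\mathcal L(\zeta_j\zeta_l)=-w_jw_l$ for $j\ne l$. Together with $\mathcal L(1)=1$, these are the only properties of $\mathcal L$ used in Lemma 3.1. Its proof applies unchanged with $u=0$, and it now covers every $f$ of degree at most two.

Let $\mu$ be proportional to $\mathrm P_\beta(s)\psi(W)$. Use the Fourier formula of Lemma 3.2 without the variable $\tau$. The integrand is bounded everywhere by $C\nu^{-|I|/2}|\tau'|^{|I|}e^{-\vartheta\tau'^2/2}$, so (3.6) is not needed. Hence $\operatorname{disc}_\beta(\mu)=o(1)$ uniformly in $\beta$.

Lemma 3.1 gives $\mathcal L(f)\ge c\|f\|\ge c\,\mathrm E_\beta f$ whenever $f$ has degree at most two and is nonnegative on the vertices. Farkas' lemma, applied to $\mathcal L-c\,\mathrm E_\beta$, shows that $\mathcal L(f)=\sum_sp_sf(s)$ with all $p_s>0$.

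Use the equivalent regression function $\mathbf f=(1,s^{\sf T})^{\sf T}$. Apply Lemma 2.2 with
$$p=\nu+1,\qquad Q=\operatorname{diag}(\Lambda,-\lambda_1,\dots,-\lambda_\nu),\qquad v=(v_0,y^{\sf T})^{\sf T}.$$
Here $v^{\sf T}Qv=\nu+1$, $\mathbf f^{\sf T}Qv=\gamma^{\sf T}x$ and $\mathcal L(\mathbf f\mathbf f^{\sf T})=vv^{\sf T}-Q^{-1}$. So the weights $p_s(\gamma^{\sf T}x)^2/(\nu(\nu+1))$ sum to one and have information matrix $M^\circ$. Since $\mathbf f^{\sf T}Q\mathbf f=\sum\lambda_j(1-s_j^2)\ge0$, Theorem 2.1 shows that this design is optimal. ∎

## 5. Number of support points

We return to the model without intercept. The first result shows that optimal designs are typically far from saturated.

**Theorem 5.1.** *For most $\beta$ in an $R$-box, every optimal design has more than $\nu^{5/4}/\log\nu$ support points.*

*Proof.* We use the perturbation $\tilde\beta$ of Section 3. The quantities $\zeta,J,H$ refer to $\beta$. Put
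$$n=\lfloor\nu/4\rfloor,\qquad\alpha=\tfrac1{10}\nu^{-1/4}\log\nu,\qquad\theta=c_1\alpha,$$
with a small constant $c_1>0$. Note that $\theta\alpha\nu/\Delta\to\infty$.

For a sequence of vertices $s^1,s^2,\dots$, let $P_i$ be the projection onto the orthogonal complement of $\zeta(s^1),\dots,\zeta(s^{i-1})$. Put $X_i(s)=|P_i\zeta(s)|^2-\operatorname{rank}P_i$. Call a sequence of length $j+n$, with $1\le j\le n$, *admissible* if the vectors $\zeta(s^i)$ are linearly independent and
$$J(s^i)\le\Delta\quad(i\le j),\qquad\theta X_i(s^i)-J(s^i)\ge\theta\alpha\nu/4\quad(i>j).$$

*Admissible sequences are unlikely to lie near the hyperplane.* For $i\le j$ there are at most $e^{H+\Delta}$ choices of $s^i$. For $i>j$, the identity $e^{-J}=e^H\mathrm P_\beta$ and (2.2) bound the number of choices by
$$e^{H-\theta\alpha\nu/4}\,\mathrm E_\beta e^{\theta X_i}\le e^{H-\theta\alpha\nu/8},$$
provided $c_1$ is small.

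In an admissible sequence the differences $s^i-s^1$, $i\ge2$, are linearly independent integer vectors. Their Gram determinant is therefore at least one. So, given $\beta$, the variables $Z(s^i)-Z(s^1)$ have joint density at most $\eta^{-(j+n-1)}$. The probability that
$$|Z(s^i)|\le e^{-H+4\Delta}\quad\text{for all }i \tag{5.1}$$
is thus at most $e^{(j+n-1)(-H+5\Delta)}$. The expected number of admissible sequences satisfying (5.1) is at most
$$n\exp(H+11n\Delta-n\theta\alpha\nu/8)=o(1).$$

*A small optimal support contains such a sequence.* Suppose that $\tilde\beta$ is regular and has an optimal design with at most $\nu^{5/4}/\log\nu$ points. By (3.7), these points satisfy the bound in (5.1). Let $\mu$ be the probability measure on them proportional to $\omega_x(\tilde\gamma^{\sf T}x)^{-2}$.

The linear form $\kappa\rho\,\tilde\lambda^{\sf T}x/\tilde\Lambda$ equals $1-\kappa\rho\,\tilde U/\sqrt{\tilde\Lambda}$. Use it to homogenize the polynomials $1$ and $\tilde\zeta_j\tilde\zeta_l$ to quadratic forms in $x$. This changes them by terms $\tilde UL$ with $L$ affine and bounded. Such terms are annihilated by $\tilde{\mathcal L}$ and are exponentially small on the support. Theorem 3.1(ii), (3.4) and Lemma 3.3 therefore give, in operator norm,
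$$\mathrm E_\mu\zeta\zeta^{\sf T}=\mathrm{Id}-\tilde\Sigma+O(1/\nu).$$
In particular $\mathrm E_\mu J^2\le C\nu$, and $\mathrm E_\mu|P\zeta|^2\ge\operatorname{rank}P-C$ for every orthogonal projection $P$.

By Chebyshev's inequality, the points with $J\le\Delta$ have $\mu$-mass at least $1/2$. The $n$ heaviest of them, or all of them if there are fewer, have mass at least $\alpha$. Choose $s^1,\dots,s^j$ among these so that their vectors $\zeta$ form a basis of the span of the vectors of all these points.

Suppose that $s^1,\dots,s^{i-1}$ have been chosen, where $j<i\le j+n$. Then $\operatorname{rank}P_i\ge\nu/2$. The set $A=\{P_i\zeta\ne0\}$ has $\mu(A)\le1-\alpha$. Also $\mu(A)\ge c$, because $|\zeta|^2\le C\nu$. Hence
$$\mathrm E_\mu[X_i\mid A]\ge\alpha\nu/2-C,\qquad\mathrm E_\mu[J\mid A]\le C\sqrt\nu.$$
So some support point $s^i\in A$ has $\theta X_i(s^i)-J(s^i)\ge\theta\alpha\nu/4$. Continuing in this way produces an admissible sequence satisfying (5.1).

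The supposition on $\tilde\beta$ thus has probability $o(1)$. Theorem 3.1 and Lemma 3.3 complete the proof. ∎

Near equal effects the support size can be found exactly, without asymptotics. Put
$$\tau_r=\frac{(\nu-r)(\nu-r-1)}{r(r+1)}\qquad(1\le r\le\nu-1).$$
The condition in Corollary 3.3 of Idais and Schwabe (2019) is $(b/a)^2\ge\tau_1$.

**Theorem 5.2.** *Let $\nu\ge4$ and $(b/a)^2\le\tau_1$. For almost every $\beta$ in a neighbourhood of $\mathbf 1$, the smallest support size of an optimal design is*

*(i) $\nu(\nu+1)/2-1$ if $(b/a)^2=\tau_r$ for some $r$;*

*(ii) $\nu(\nu-1)/2$ otherwise.*

*Proof.* Let $V_r$ be the layer of vertices with exactly $r$ coordinates equal to $b$, and let
$$\phi(r)=\frac{r(\nu-r)}{((\nu-r)a+rb)^2}.$$
At $\beta=\mathbf 1$, the information matrix $M$ of the uniform design on $V_r$ has eigenvalue $1/\nu$ on $\mathbf 1$ and $(b-a)^2\phi(r)/(\nu(\nu-1))$ on $\mathbf 1^\perp$. For $0<r<\nu$ and $x\in V_k$ this gives
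$$x^{\sf T}M^{-1}x/(\mathbf 1^{\sf T}x)^2=1+(\nu-1)\phi(k)/\phi(r).$$
So the design is optimal exactly when $r$ maximizes $\phi$.

The difference $\phi(r)-\phi(r+1)$ has the sign of $(b/a)^2-\tau_r$. The $\tau_r$ decrease, and $\tau_r\le1$ for $r\ge(\nu-1)/2$. In case (i) the maximizers are therefore $r$ and $r+1$, with $2\le r+1\le\nu/2$. In case (ii) there is one maximizer $r$, with $2\le r\le\nu/2$.

Let $V$ be the union of the maximizing layers, and let $\mathcal E$ be the span of the matrices $xx^{\sf T}$, $x\in V$. By continuity, for $\beta$ in a small ball around $\mathbf 1$ all optimal supports lie in $V$, and $M^*(\beta)$ lies in the relative interior of the cone generated by these matrices. In particular $q^*=0$ on $V$. Moreover $M^*(\beta)$ is the critical point on $\mathcal E$ of $\log\det M-\nu\beta^{\sf T}M\beta$. The Hessian is negative definite, so $M^*(\beta)$ is analytic in $\beta$.

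It suffices to compute $\dim\mathcal E$ and to show that the matrices $M^*(\beta)$ span $\mathcal E$. Indeed, $\dim\mathcal E$ points are enough by Carathéodory's theorem. Fewer points span one of finitely many proper subspaces. By analyticity, each of these then contains $M^*(\beta)$ only on a null set.

Put $z_j=(x_j-a)/(b-a)$. For $2\le k\le\nu-2$ the products $z_jz_l$, $j<l$, are linearly independent on $V_k$ (Gottlieb, 1966). They form a basis of the functions of degree at most two on $V_k$.

(i) By a dimension count, the functions of degree at most two on the vertices which vanish on $V_{r+1}$ are the products $(\sum z_j-r-1)L$ with $L$ affine. Such a product also vanishes on $V_r$ only if $L$ is a multiple of $\sum z_j-r$. A quadratic form in $x$ is determined by its values at the vertices. Hence $\mathcal E^\perp$ is spanned by $Q_0=\mathbf 1\mathbf 1^{\sf T}-(\nu M^*(\mathbf 1))^{-1}$, and $\dim\mathcal E=\nu(\nu+1)/2-1$. The eigenvalues above show that $Q_0$ is nonsingular.

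Since $q^*=0$ on $V$, we have $\nu M^*(\beta)=(\beta\beta^{\sf T}-kQ_0)^{-1}$ with $k$ near $1$. By the Sherman–Morrison formula, the span of $Q_0^{-1}$ and the matrices $M^*(\beta)$ contains $Q_0^{-1}\beta\beta^{\sf T}Q_0^{-1}$ for an open set of $\beta$. So it contains all symmetric matrices, and the $M^*(\beta)$ span $\mathcal E$.

(ii) Here $\dim\mathcal E=\nu(\nu-1)/2$. Under permutations of the factors, $\mathcal E$ is isomorphic to the permutation module on pairs. It is the sum of three non-isomorphic irreducible modules, of dimensions $1$, $\nu-1$ and $\nu(\nu-3)/2$. Let $\mathcal E_1$ be the sum of the first two.

On $V_r$ we have $(x^{\sf T}M^*(\beta)^{-1}x)^{1/2}=\sqrt\nu\,\beta^{\sf T}x$, which recovers $\beta$ smoothly from $M^*(\beta)$. So the derivative of $M^*$ at $\mathbf 1$ is injective, and by equivariance its image is $\mathcal E_1$. The span of the $M^*(\beta)$ is invariant and hence equals $\mathcal E$ or $\mathcal E_1$.

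Suppose it is $\mathcal E_1$. By the inverse function theorem, the $M^*(\beta)$ fill a neighbourhood of $M^*(\mathbf 1)$ in $\mathcal E_1$. Then $(x^{\sf T}M^{-1}x)^{1/2}$ is affine on $V_r$ for all $M$ in this neighbourhood. We show that this is false.

Let $\mathrm E$ denote the average over $V_r$ and let $\Pi$ be the projection onto $\mathbf 1^\perp$. For the rest of this proof put $\zeta=k\Pi z$ with $k^2=\nu(\nu-1)/(r(\nu-r))$. Then
$$\mathrm E\zeta\zeta^{\sf T}=\Pi,\qquad\zeta_j^2=1-1/\nu+\sigma\zeta_j,\qquad\sigma=k(1-2r/\nu).$$
Symmetry and $\sum\zeta_j=0$ determine the third moments from $\mathrm E\zeta_1^3$. For $d\perp\mathbf 1$ and $h=d^{\sf T}\zeta$ they give
$$\mathrm E[h\zeta\zeta^{\sf T}]=\chi\,\Pi\operatorname{diag}(d)\Pi,\qquad\chi=\sigma\nu/(\nu-2).$$

The matrix $M_\varepsilon=\mathrm E[(1+\varepsilon h)(\mathbf 1^{\sf T}x)^{-2}xx^{\sf T}]$ lies in $\mathcal E_1$ by equivariance. In the linear coordinates $f=(1,\zeta)\in\mathbb R\oplus\mathbf 1^\perp$ it is proportional to $\mathrm{Id}+\varepsilon D$, where
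$$D=\begin{pmatrix}0&d^{\sf T}\\ d&\chi\Pi\operatorname{diag}(d)\Pi\end{pmatrix}.$$
We have $|f|^2=\nu$ and $f^{\sf T}Df=(2+\chi\sigma)h$. Also $|Df|^2$ equals $(1-\chi^2/\nu)h^2$ plus an affine function. The coefficient of $\varepsilon^2$ in $(f^{\sf T}(\mathrm{Id}+\varepsilon D)^{-1}f)^{1/2}$ is therefore an affine function plus $h^2/(8\nu^{3/2})$ times
$$4\nu-4\chi^2-(2+\chi\sigma)^2=\Bigl(\frac{\nu-1}{\nu-2}\Bigr)^2\Bigl(\frac{4\nu^2}{\nu-1}-\frac{\nu^4}{r^2(\nu-r)^2}\Bigr).$$
For $h$ proportional to $z_1-z_2$, the function $h^2$ is not affine on $V_r$. So this factor must vanish, which means $2r(\nu-r)=\nu\sqrt{\nu-1}$. Then $\nu-1=m^2$ for an integer $m\ge2$, and $(\nu-2r)^2=\nu(m-1)^2$. Both $\nu-1$ and $\nu$ would be squares, which is impossible. ∎

**Remark 2.** If $(b/a)^2>\tau_1$, then $V=V_1$, and the saturated design of Idais and Schwabe remains optimal near $\mathbf 1$. At equality it is still optimal at $\mathbf 1$, but almost all nearby points require the maximal number of support points in Lemma 2.1.

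**Example.** On $[1,2]^{13}$ we have $\tau_4=3.6<4<\tau_3=7.5$. The 13 lines of the projective plane of order three give 13 points of $V_4$ with the same first and second moments as the whole layer. They form a saturated optimal design at $\beta=\mathbf 1$. At almost every nearby parameter point, 78 support points are necessary.

## 6. Conclusion

For the first order gamma model without intercept on a fixed cube, every complete list of locally D-optimal supports has at least $2^{(1-o(1))\nu^2}$ entries. In a box of positive, comparable effects, an optimal support typically determines the parameter up to scale and an exponentially small error. Estimating an intercept removes this instability in such boxes. The short case distinctions known for two and three factors therefore have no counterpart of moderate size for many factors.

These results concern exact optimality among approximate designs. They do not exclude simple designs of high efficiency, and we have not estimated how large $\nu$ must be in the asymptotic statements. Two gaps remain: the factor $\log\nu$ in Theorem 4.2, and the range between $\nu^{5/4}/\log\nu$ and $\nu(\nu+1)/2-1$ for the typical support size. The A-criterion has not been treated.
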